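# Sharp Dominance Factor of Principal Component Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal component regression (PCR), ridge regression and early-stopped gradient descent are all monotone spectral filters. Recent work shows that tuned PCR matches every such filter up to a constant factor on problems with bounded signal-to-noise ratio [1]. This leaves open what happens as the noise vanishes. We answer the question for Gaussian covariates with arbitrary covariance. With $n$ samples and signal-to-noise ratio $b$, PCR loses at most a factor of order $\log(2+\min\{n,b\})$, and there are problems on which it loses this much. Against ridge regression and gradient descent, the factor is independent of the problem, even without noise.

## 1 Introduction

Many regularizers for linear regression shrink the least squares solution along the principal components of the data. PCR is the extreme case, since it keeps each component fully or discards it. Is anything lost by this restriction?

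For the error on the training inputs, little is lost. Rounding each shrinkage factor to zero or one increases bias and variance by at most a factor of four, at every noise level [2]. On fresh inputs this argument fails. The sample and population covariances do not commute, so the bias does not split over the principal components.

Kim et al. [1] nevertheless proved that PCR dominates all monotone filters on fresh inputs, for problem classes with bounded signal-to-noise ratio. The low-noise regime is different, because the best estimators may use almost all $n$ available directions. The discarded part of the signal is then strongly amplified, and the variance is too small to absorb it.

We determine the dominance factor at all noise levels. Our contributions are:

- We represent the test bias of every monotone filter as a sum of squares of *nonnegative* mixtures (Propositions 1 and 2).
- We show that PCR dominates ridge regression and gradient descent with a factor that depends only on the confidence level (Theorem 1).
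- For arbitrary monotone filters, we bound the factor by $O(\log(2+\min\{n,b\}))$ (Theorems 2 and 3).
- We prove a matching lower bound, which holds even if the rank is chosen in hindsight (Theorem 4).

The upper bounds need no assumption on the dimension, the eigenvalues or the alignment of the signal.

## 2 Related work

Dhillon et al. [2] compare PCR with ridge regression in fixed design. Ali et al. [3] compare gradient flow with ridge regression, treating the test error on average over an isotropic signal. For a fixed signal and random design, Wu et al. [4] show that gradient descent dominates ridge regression at bounded signal-to-noise ratio.

The closest work is [1]. It also covers non-Gaussian covariates, which we do not. For Gaussian covariates, we find the sharp dependence on the signal-to-noise ratio and show that it cannot be removed. Other analyses of PCR give rates under regularity conditions [5, 6] or proportional asymptotics [7].

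Our proofs use several known devices. Exchanging a test point with the training points is used for ridge regression in [8], and rotating the samples underlies generalized cross-validation [9]. The rank-one eigenvector formulas are classical [10]. Reading a Schur complement off the inverse of a Haar-rotated matrix before averaging is used for coupling flows in [11]. The effective regularization in Section 5 is standard [12], and Lemma 2 is a form of the low-$M^*$ estimate [13].

Our lower bound reduces to averaging nested least squares fits. Such averages are studied in [14, 15, 16], and the risk of a single fit is computed in [17].

## 3 Spectral filters for linear regression

We observe $n$ independent copies of $(x,y)$, collected in $X\in\mathbb R^{n\times p}$ and $Y\in\mathbb R^n$.

**Assumption 1.** The covariates are Gaussian: $x\sim\mathcal N(0,\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_1,\dots,\lambda_p>0$.

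**Assumption 2.** The model is linear: $\mathbb E[y\mid x]=x^\top\beta$ and $\operatorname{Var}(y\mid x)=\sigma^2\ge0$.

Both hold throughout. We write $\|\beta\|_\Sigma^2=\beta^\top\Sigma\beta$. The signal-to-noise ratio is $b=\|\beta\|_\Sigma^2/\sigma^2$, with $b=\infty$ if $\sigma=0$.

Almost surely, $S=X^\top X$ has $q=\min\{n,p\}$ positive eigenvalues $t_1>\dots>t_q$. Let $e_j$ be unit eigenvectors and let $P_k$ project onto the first $k$ of them. A *monotone filter* is a nondecreasing function $\varphi:[0,\infty)\to[0,1]$. Its estimator and risk are

$$
\hat\beta_\varphi=\sum_{j\le q}\frac{\varphi(t_j)}{t_j}\,e_je_j^\top X^\top Y,
\qquad
R(\varphi)=\mathbb E\|\hat\beta_\varphi-\beta\|_\Sigma^2 .
$$

Ridge regression has $\varphi(t)=t/(t+\gamma)$, and gradient flow has $\varphi(t)=1-e^{-Tt}$. For gradient descent we take $\varphi(t)=1-(1-\eta t)_+^T$, which gives the $T$-th iterate whenever $\eta t_1\le1$.

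PCR of rank $k$, written $\hat\beta_k$, replaces $\varphi(t_j)$ by $\mathbf 1\{j\le k\}$. Its risk given the design is

$$
\mathcal E_k(X)=\|(I-P_k)\beta\|_\Sigma^2+\sigma^2\sum_{j\le k}\frac{e_j^\top\Sigma e_j}{t_j}.
$$

Tuned PCR achieves $\mathcal E^*(X)=\min_{0\le k\le q}\mathcal E_k(X)$. **We bound the risk of PCR, with probability $1-\delta$ over $X$, by a multiple of the mean risk $R(\varphi)$.** Constants $C_\delta$ depend on $\delta\in(0,1)$ only.

## 4 Monotone filters as positive mixtures

Let $k(\tau)=\#\{j:t_j>\tau\}$ be the rank selected by a cutoff $\tau$. The $t_j$ have no atoms, so changing $\varphi$ at countably many points has no effect. We may therefore write $\varphi(t)=\pi([0,t))$ for a probability measure $\pi$ on $[0,\infty]$, the *cutoff distribution*. Then

$$
\hat\beta_\varphi=\int\hat\beta_{k(\tau)}\,\pi(d\tau).
$$

An average can be much better than its members if their errors cancel. To rule this out, we add a test point $x$ to the sample and condition on $S+xx^\top$. What remains random is a rotation of the $n+1$ points.

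Let $\mu_1\ge\dots\ge\mu_{n+1}\ge0$ be the eigenvalues of the Gram matrix of these points. Put $a_j=(e_j^\top x)^2$ for $j\le q$. For the null space, put $t_{q+1}=0$ and $a_{q+1}=\|(I-P_q)x\|^2$. For $1\le i\le n+1$, $0\le k\le q$ and $t>0$, define

$$
\rho_i(k)=1+\sum_{j\le k}\frac{a_j}{t_j-\mu_i},\qquad
v_k=\sum_{j\le k}\frac{a_j}{t_j},\qquad
H(t)=1+x^\top(S+tI)^{-1}x. \tag{1}
$$

**Proposition 1** (Proof in Appendix A.1)**.** *The points can be realized together with $\zeta,u\in\mathbb R^{n+1}$, where $u$ is uniform on the unit sphere and independent of $(\mu,\zeta)$, such that the following holds almost surely with $w_i=u_i^2$.*

*(a) The eigenvalues interlace, $\mu_j>t_j>\mu_{j+1}$ for $j\le q$. All $t_j$ and $a_j$ are functions of $(\mu,w)$, and*
$$x^\top(I-P_k)\beta=\sum_i\zeta_iu_i\rho_i(k).$$

*(b) All $\rho_i(k)$ are nonnegative, and for $\mu_i>0$,*
$$\rho_i(k)=\sum_{k<j\le q+1}\frac{a_j}{\mu_i-t_j}. \tag{2}$$
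*In each of the two indices, $\rho_i(k)$ is nondecreasing until $i=k+1$ and nonincreasing afterwards.*

*(c) For every $J\subset\{1,\dots,q\}$,*
$$\sum_iw_i\Big(\sum_{j\in J}\frac{a_j}{\mu_i-t_j}\Big)^2=\sum_{j\in J}\frac{a_j}{t_j}. \tag{3}$$

*(d) $1/H(t)=\sum_iw_i\,t/(\mu_i+t)$.*

The signs of $u$ are independent, so cross terms vanish in the bias.

**Proposition 2** (Proof in Appendix A.2)**.** *Let $\bar\rho_i=\int\rho_i(k(\tau))\,\pi(d\tau)$. Then*

$$
R(\varphi)=\mathbb E\sum_i\zeta_i^2w_i\bar\rho_i^{\,2}+\sigma^2\,\mathbb E\sum_{j\le q}\varphi(t_j)^2\frac{a_j}{t_j}. \tag{4}
$$

*If $\varphi=\sum_sp_s\varphi_s$ is a convex combination of monotone filters, then*

$$
R(\varphi)\ge\sum_sp_s^2R(\varphi_s). \tag{5}
$$

Thus **averaging $L$ monotone filters gains at most a factor $L$ over the best of them.**

Equation (4) also shows that $\pi\le c\pi'$ implies $R(\varphi)\le c^2R(\varphi')$. For example, $e^{-z}(1+z)^2\le4/e$ for $z\ge0$. Hence gradient flow at time $1/\gamma$ has at most $16/e^2<2.17$ times the risk of ridge regression with parameter $\gamma$.

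## 5 Explicit dominance factor

We first treat filters that rise on a single scale. We then combine the scales with (5) and show that the result cannot be improved.

### 5.1 Single-scale guarantees

#### 5.1.1 Fixed-cutoff guarantee

Say that $\varphi$ has *slope $c>0$ at scale $\gamma$* if $\varphi(t')-\varphi(t)\ge c(t'-t)/\gamma$ whenever $\gamma\le t<t'\le4\gamma$. Differentiation gives:

| Filter | Scale | Slope |
|---|---|---|
| Ridge regression | $\gamma$ | $1/25$ |
| Gradient flow | $1/(4T)$ | $1/(4e)$ |
| Gradient descent | $1/(8\eta T)$ | $1/16$ |

**Theorem 1** (Proof in Appendix A.3)**.** *Let $\varphi$ have slope $c$ at scale $\gamma$, and draw $\tau$ uniformly from $[2\gamma,3\gamma]$. With probability at least $1-\delta$ over $(X,\tau)$,*

$$
\mathcal E_{k(\tau)}(X)\le C_\delta\,c^{-2}R(\varphi).
$$

*In particular, the same holds for some deterministic $\tau\in[2\gamma,3\gamma]$.*

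This carries the comparison of [2] to random design at every noise level. The random cutoff requires no knowledge of $\Sigma$, $\beta$ or $\sigma$.

#### 5.1.2 Single-band guarantee

For a general filter, the relevant scale is the number of samples that the retained components leave unused. Let

$$
N(\kappa)=n-\sum_{\ell\le p}\frac{\lambda_\ell}{\lambda_\ell+\kappa}.
$$

This function is increasing and concave. Let $\kappa_0$ be its positive zero if $p>n$, and let $\kappa_0=0$ otherwise. The map $\kappa\mapsto\kappa N(\kappa)$ is an increasing bijection from $(\kappa_0,\infty)$ to $(0,\infty)$. Call its inverse $\kappa(\tau)$ and set

$$
m(\tau)=N\big(\max\{\kappa(\tau),2\kappa_0\}\big).
$$

We extend $m$ continuously to $[0,\infty]$, so that $m(\infty)=n$. The floor $2\kappa_0$ accounts for the regularization that many small eigenvalues provide by themselves. The *bands* are the intervals

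$$
I_s=\{\tau:\ 2^{-s-1}n<m(\tau)\le2^{-s}n\},\qquad s=0,1,\dots
$$

**Theorem 2** (Proof in Appendix A.5)**.** *If $\pi(I_s)=1$ for some $s$, then $\mathcal E^*(X)\le C_\delta R(\varphi)$ with probability at least $1-\delta$.*

The proof draws the rank uniformly between the ranks selected by the lower and upper quartiles of $\pi$. The coefficient $\rho_i(k)$ can be large when $k$ is close to $i$, but this peak is only logarithmic and has bounded mean square.

### 5.2 Guarantee for all monotone filters

Only logarithmically many bands matter. Once $2^s$ exceeds $n$, only a bounded number of ranks remain. Once $2^s$ is much larger than $1+b$, the variance is at least comparable to the risk of predicting zero.

**Theorem 3** (Proof in Appendix A.6)**.** *For every monotone filter, with probability at least $1-\delta$,*

$$
\mathcal E^*(X)\le C_\delta\log\big(2+\min\{n,b\}\big)\,R(\varphi).
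$$

### 5.3 Matching lower bound

**Theorem 4** (Proof in Appendix A.7)**.** *There are absolute constants $c,C>0$ with the following property. Whenever $\min\{n,b\}\ge16$, there are a problem with signal-to-noise ratio at most $b$ and a monotone filter with $R(\varphi)>0$ such that*

$$
\mathcal E^*(X)\ge c\log\big(\min\{n,b\}\big)\,R(\varphi)
$$

*with probability at least $1-Ce^{-c\sqrt n}$. The same holds with $\min_k\|\hat\beta_k-\beta\|_\Sigma^2$ in place of $\mathcal E^*(X)$.*

In the construction, raising the rank discards less signal but amplifies the remainder more, so all ranks have the same risk. Errors from distant bands are almost uncorrelated, and an average over the bands reduces them.

## 6 Conclusion

For Gaussian covariates, **the worst-case price of restricting monotone filters to PCR is $\Theta(\log(2+\min\{n,b\}))$.** Dominance with a universal constant therefore fails in general, although it holds against ridge regression and gradient descent.

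Our argument relies on the rotation invariance of Gaussian samples. Also, the rank in Theorems 2 and 3 may depend on the sample eigenvalues. We have not shown that a deterministic cutoff suffices there, as it does in Theorem 1.

# Appendix

## A Detailed proofs

In A.3–A.6, $C$ depends only on $\delta$ and may change from line to line. An event is *likely* if its probability is at least $1-\delta$. We intersect only a bounded number of likely events and rescale $\delta$ afterwards.

We use three standard facts.

**Small balls.** A nonzero positive semidefinite quadratic form $F$ in a centered Gaussian vector satisfies

$$
\mathbb P(F\le\delta^2\,\mathbb EF)\le2\delta. \tag{6}
$$

Indeed, $\mathbb Ee^{-rF/\mathbb EF}\le(1+2r)^{-1/2}$, and Markov's inequality with $r=1/(2\delta^2)$ gives (6).

**The Hardy–Littlewood maximal inequality.** Let $\nu$ be a finite measure on $\mathbb R$. The centers of intervals $I$ with $\nu(I)>\alpha|I|$ form a set of Lebesgue measure at most $2\nu(\mathbb R)/\alpha$. The same holds on $\mathbb Z$ with counting measure.

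**Gaussian matrices** [13, 18]. Let $\Gamma$ be a standard Gaussian $h\times d$ matrix and let $B$ be fixed. Each of the following holds with probability at least $1-e^{-r^2/2}$:

$$
\sigma_{\min}(\Gamma)\ge\sqrt h-\sqrt d-r\quad(d\le h),\qquad
\|\Gamma B\|\le\|B\|_F+(\sqrt h+r)\|B\|. \tag{7}
$$

### A.1 Proof of Proposition 1

The matrix $X_+$ of all $n+1$ points is invariant in law under left multiplication by orthogonal matrices. By the singular value decomposition, we can realize it as $X_+=OM$, with $O$ Haar distributed and independent of $M$. The rows of $M$ are $\sqrt{\mu_i}\,h_i^\top$, where the $h_i$ are unit eigenvectors of $S+xx^\top$, and $h_i=0$ if $\mu_i=0$.

Let $u$ be the last row of $O$ and let $\zeta_i=\sqrt{\mu_i}\,h_i^\top\beta$. Then $x=\sum_i\sqrt{\mu_i}\,u_ih_i$.

**(a)** The positive $\mu_i$ are distinct and all $w_i$ are positive, almost surely. The matrix $XX^\top$ is a principal submatrix of $O\operatorname{diag}(\mu)O^\top$. By Cramer's rule, its positive eigenvalues are the roots of $\sum_iw_i/(\mu_i-t)$. This gives strict interlacing.

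In the basis $\operatorname{sign}(u_i)h_i$, the vector $x$ has coordinates $\sqrt{\mu_iw_i}$, and $S=\operatorname{diag}(\mu)-xx^\top$. So $t_j$ and $a_j$ depend only on $(\mu,w)$.

Evaluating $h_i^\top(S+xx^\top)e_j$ in two ways gives

$$
(\mu_i-t_j)\,h_i^\top e_j=(h_i^\top x)(e_j^\top x). \tag{8}
$$

Hence $h_i^\top(I-P_k)x=\sqrt{\mu_i}\,u_i\rho_i(k)$. The vector $(I-P_k)x$ lies in the span of the $h_i$, which proves the expansion.

**(b)** Since $S(I-P_q)=0$, we have $\mu_ih_i^\top(I-P_q)x=(h_i^\top x)a_{q+1}$. For $\mu_i>0$ this says $\rho_i(q)=a_{q+1}/\mu_i$, and (2) follows.

By interlacing, all terms in (1) are nonnegative when $i\ge k+1$, and all terms in (2) are nonnegative when $i\le k+1$. The monotonicity claims can be read off term by term. The only exception is $\mu_{k+1}=0$, where (2) is unavailable at $i=k+1$. In that case $k=q=p$, so $\rho_i(k)=0\le\rho_{k+1}(k)$ for $i\le k$.

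**(c)** Let $\xi=\sum_{j\in J}(e_j^\top x)e_j/t_j$. The vector $(X\xi,0)\in\mathbb R^{n+1}$ has squared norm $\sum_{j\in J}a_j/t_j$. By (8), its inner product with column $i$ of $O$ is

$$
\sqrt{\mu_i}\,h_i^\top\xi-u_i\,x^\top\xi
=u_i\sum_{j\in J}\frac{a_j}{t_j}\Big(\frac{\mu_i}{\mu_i-t_j}-1\Big)
=u_i\sum_{j\in J}\frac{a_j}{\mu_i-t_j}.
$$

Parseval's identity gives (3).

**(d)** The Schur complement of $XX^\top+tI$ in $X_+X_+^\top+tI$ is $tH(t)$. Its reciprocal is the last diagonal entry of the inverse, namely $\sum_iw_i/(\mu_i+t)$. ∎

### A.2 Proof of Proposition 2

Given $X$ and $x$, the error $x^\top(\beta-\hat\beta_\varphi)$ has mean $\sum_i\zeta_iu_i\bar\rho_i$ and variance $\sigma^2\sum_j\varphi(t_j)^2a_j/t_j$. Given $(\mu,\zeta,w)$, the signs of the $u_i$ are independent and uniform, and the $\bar\rho_i$ are fixed. This proves (4).

Both $\bar\rho_i$ and $\varphi(t_j)$ are nonnegative and linear in $\pi$. Dropping cross terms gives (5). ∎

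The next lemma turns bounds on $\rho_i$ into bounds on the risk.

**Lemma 1.** *Let $U$ be independent auxiliary randomness. Let the rank $k$ be a function of $(t_1,\dots,t_q,U)$, and let the event $\mathcal G$ be determined by $(\mu,w,U)$. Suppose that, for a constant $K$,*

- *$\mathbb E_U[\mathbf 1_{\mathcal G}\,\rho_i(k)^2]\le K^2\bar\rho_i^{\,2}$ for all $i$, and*
- *$\varphi(t_j)\ge1/K$ for all $j\le k$ on $\mathcal G$.*

*Then $\mathbb P\big(\mathcal E_k(X)>K^2\delta^{-3}R(\varphi)\big)\le\mathbb P(\mathcal G^c)+3\delta$.*

*Proof.* Put $F=(x^\top(I-P_k)\beta)^2+\sigma^2v_k$. Averaging over the signs and comparing with (4) gives $\mathbb E[\mathbf 1_{\mathcal G}F]\le K^2R(\varphi)$. So $F\le K^2R(\varphi)/\delta$ outside an event of probability $\mathbb P(\mathcal G^c)+\delta$. Given $(X,U)$, $F$ is a positive semidefinite form in $x$ with mean $\mathcal E_k(X)$. Apply (6). ∎

### A.3 Proof of Theorem 1

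Say that $\tau$ *separates* $i$ and $j$ if $\min\{\mu_i,t_j\}\le\tau<\max\{\mu_i,t_j\}$. By (1) and (2),

$$
\rho_i(k(\tau))=\mathbf 1\{\mu_i\le\tau\}+\sum_{j\le q+1:\ \tau\text{ separates }i,j}\frac{a_j}{|\mu_i-t_j|}. \tag{9}
$$

Integrating against $\pi$, with $0/0=0$, gives

$$
\bar\rho_i=1-\varphi(\mu_i)+\sum_{j\le q+1}a_j\,\frac{\varphi(\mu_i)-\varphi(t_j)}{\mu_i-t_j}. \tag{10}
$$

Now let $\tau$ be uniform on $[2\gamma,3\gamma]$.

*Far terms.* If $\mu_i\le\tau$, then $1-\varphi(\mu_i)\ge c$. If $\tau$ separates $i,j$ and $|\mu_i-t_j|\ge\gamma$, then $|\varphi(\mu_i)-\varphi(t_j)|\ge c$. So the indicator and these terms contribute at most $\bar\rho_i/c$ to (9).

*Near terms.* In each remaining term, both $\mu_i$ and $t_j$ lie in $(\gamma,4\gamma)$. Let $\nu$ put mass $a_j$ at each $t_j$ in this interval, and let $|\nu|$ be its total mass. For $\mu_i\in(\gamma,4\gamma)$, (10) gives $\bar\rho_i\ge c|\nu|/\gamma$.

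By the maximal inequality, the event

$$
\mathcal G=\Big\{\nu([\tau-r,\tau+r])\le\frac{4|\nu|}{\delta\gamma}\min\{r,\gamma\}\ \text{ for all }r>0\Big\}
$$

is likely. Put $d=|\mu_i-\tau|$. Separated pairs satisfy $|\mu_i-t_j|=d+|t_j-\tau|$. On $\mathcal G$, the near terms therefore sum to at most

$$
\int_0^\infty\frac{\nu([\tau-r,\tau+r])}{(d+r)^2}\,dr\le\frac{4|\nu|}{\delta\gamma}\log\Big(1+\frac\gamma d\Big).
$$

Altogether, on $\mathcal G$,

$$
\rho_i(k(\tau))\le\frac{\bar\rho_i}{c}\Big(1+\frac4\delta\log\Big(1+\frac{\gamma}{|\mu_i-\tau|}\Big)\Big).
$$

The bracket has mean square at most $C$ over $\tau$, uniformly in $\mu_i$. Also, $\varphi(t_j)\ge c$ whenever $t_j>\tau$. Lemma 1 with $U=\tau$ proves the theorem. ∎

### A.4 Spectral estimates

**Lemma 2.** *Let $D$ be positive definite, let $f=\operatorname{tr}D^{-1}$, and let $\Gamma$ be a standard Gaussian matrix with $h$ rows. With probability at least $1-2e^{-h/32}$, all vectors $z$ satisfy*

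$$
\sqrt h\,\|z\|\le4\|\Gamma z\|+18\sqrt{f\,z^\top Dz}.
$$

*Proof.* The eigenvectors of $D$ with eigenvalue below $h/(4f)$ span a space $V$ of dimension at most $h/4$. Write $z=z'+z''$ with $z'\in V$ and $z''\perp V$. Then $\sqrt h\|z''\|\le2\sqrt{fz^\top Dz}$.

On $V^\perp$, the matrix $D^{-1/2}$ has norm at most $2\sqrt{f/h}$ and Frobenius norm at most $\sqrt f$. By (7), with the stated probability,

$$
\|\Gamma z'\|\ge\tfrac14\sqrt h\,\|z'\|,\qquad\|\Gamma z''\|\le4\sqrt{fz^\top Dz}
$$

for all $z$. The triangle inequality finishes the proof. ∎

For $t>0$, write $N_t=N(\kappa(t))=t/\kappa(t)$.

**Lemma 3.** *Let $t>0$ and $\kappa=\kappa(t)$. If $N_t\ge C$, then it is likely that*

$$
\frac1{4\kappa}\le\operatorname{tr}(XX^\top+tI)^{-1}\le\frac4\kappa,
\qquad
\frac{n\kappa}8\le tH(t)\le16n\kappa. \tag{11}
$$

*Proof.* Assume $N_t\ge4$. Write $XX^\top=\sum_\ell\lambda_\ell z_\ell z_\ell^\top$ with independent standard Gaussian $z_\ell\in\mathbb R^n$. Let $Q=(XX^\top+tI)^{-1}$, and let $Q_\ell$ be the same matrix without term $\ell$. Put $\xi_\ell=\kappa z_\ell^\top Q_\ell z_\ell$. We have $\|\kappa Q_\ell\|\le1/N_t$, and interlacing gives

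$$
\kappa\operatorname{tr}Q\le\kappa\operatorname{tr}Q_\ell\le\kappa\operatorname{tr}Q+1/N_t .
$$

Let $F(d)=d/(1+d)$ and $d_\ell=\lambda_\ell/\kappa$. The Sherman–Morrison formula gives $n-t\operatorname{tr}Q=\sum_\ell F(d_\ell\xi_\ell)$. Therefore

$$
N_t(1-\kappa\operatorname{tr}Q)=\sum_\ell\big[F(d_\ell\xi_\ell)-F(d_\ell)\big].
$$

With $\omega_\ell=d_\ell/(1+d_\ell)^2$, summand $\ell$ lies between $\omega_\ell(1-1/\xi_\ell)$ and $\omega_\ell(\xi_\ell-1)$.

Suppose $\kappa\operatorname{tr}Q<1/4$. Then the $\omega$-weighted average of $(\xi_\ell-\frac12)_+$ exceeds $\frac12$, and $\kappa\operatorname{tr}Q_\ell\le\frac12$ for all $\ell$. Given any such $Q_\ell$, the variable $\xi_\ell$ has mean at most $\frac12$ and variance at most $1/N_t$. So $\mathbb E(\xi_\ell-\frac12)_+\le N_t^{-1/2}$. By Markov's inequality, this case has probability at most $2N_t^{-1/2}$.

Suppose $\kappa\operatorname{tr}Q>4$. Then the weighted average of $(1/\xi_\ell-\frac12)_+$ exceeds $\frac12$, and $\kappa\operatorname{tr}Q_\ell>4$ for all $\ell$. Given any such $Q_\ell$, Chebyshev's inequality gives $\mathbb P(\xi_\ell<2)\le2/N_t$. Concavity of the logarithm gives $\mathbb Ee^{-r\xi_\ell}\le(1+2r/N_t)^{-2N_t}$, so

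$$
\mathbb E\xi_\ell^{-2}\le\int_0^\infty r(1+2r/N_t)^{-2N_t}\,dr\le1 .
$$

By the Cauchy–Schwarz and Markov inequalities, this case has probability at most $2\sqrt{2/N_t}$. This proves the first claim.

On that event, interlacing places $\Phi=\sum_it/(\mu_i+t)$ in $[N_t/4,5N_t]$. Given $\mu$, Proposition 1(d) shows that $1/H(t)$ has mean $\Phi/(n+1)$ and variance at most $2\Phi/(n+1)^2$. If $\Phi\ge N_t/4$, it deviates by more than half its mean with probability at most $32/N_t$. This gives $n/(8N_t)\le H(t)\le16n/N_t$, which is the second claim. ∎

**Lemma 4.** *Let $\tau\in[0,\infty]$ and $m=m(\tau)$. Each of the following is likely:*

*(a) $\#\{j\le q:t_j\le\tau\}\le C(1+m)$.*

*(b) If $m\ge C$, then $1+v_{k(\tau)}\ge n/(Cm)$.*

*(c) If $m\ge C$, then $e_j^\top\Sigma e_j/t_j\le Cn/m^2$ for all $j\le k(\tau)$.*

*Proof.* The case $\tau=\infty$ is trivial, so assume $\tau<\infty$.

**(a)** This is trivial if $\tau=0$ or $\max\{m,C\}\ge n$. Otherwise choose $t\ge\tau$ with $N_t=\max\{m,C\}$. By (11), the count is likely at most $2t\operatorname{tr}(XX^\top+tI)^{-1}\le8N_t$.

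**(b)** Choose $\kappa>0$ with $\kappa\ge2\kappa_0$, $t:=\kappa N(\kappa)\ge\tau$ and $m\le N(\kappa)\le2m$. Put $\kappa'=512\kappa$ and $t'=\kappa'N(\kappa')$. Concavity and $N(\kappa_0)\ge0$ give

$$
N(\kappa')\le\frac{\kappa'-\kappa_0}{\kappa-\kappa_0}N(\kappa)\le1024\,N(\kappa).
$$

Split the sum in $t'H(t')=t'+\sum_{j\le q+1}a_jt'/(t_j+t')$ according to whether $t_j>t$. This yields

$$
t'H(t')\le t'(1+v_{k(t)})+2tH(t).
$$

By (11) at $t$ and $t'$, it is likely that $1+v_{k(t)}\ge32n\kappa/t'\ge2^{-15}n/m$. Finally, $v_{k(\tau)}\ge v_{k(t)}$.

**(c)** We first show that, for $N_t\ge C$, it is likely that

$$
\Sigma\preceq\frac{Cn}{N_t^2}(S+tI). \tag{12}
$$

Set aside $h=\lfloor N_t/2\rfloor$ samples, and let $S_-$ be formed from the others. For this smaller sample, $N$ becomes $N-h$. So $\kappa(t)$ increases, and the analogue of $N_t$ is at least $N_t/2$.

By (11) and (6), the matrix $D=\Sigma^{-1/2}(S_-+tI)\Sigma^{-1/2}$ likely has $\operatorname{tr}D^{-1}\le Cn/N_t$. Apply Lemma 2 with the $h$ whitened samples as the rows of $\Gamma$. Since $D+\Gamma^\top\Gamma=\Sigma^{-1/2}(S+tI)\Sigma^{-1/2}$, we obtain (12).

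If $\tau>0$ and $\kappa(\tau)\ge2\kappa_0$, then (12) at $t=\tau$ proves (c). If $\tau=\kappa_0=0$, use a $t>0$ so small that $t_q>t$ is likely.

In the remaining case, $p>n$ and $m=N(2\kappa_0)$. By (12) at $t=2\kappa_0m$, it suffices to show that $t_n\ge\kappa_0m/C$ is likely.

Add $h=\lfloor m/2\rfloor$ fresh samples, and call the enlarged Gram matrix $G$. Concavity gives $N(\kappa_0/2)\le-m/2$. So for $t=10^{-4}\kappa_0m$, the solution of $\kappa(N(\kappa)+h)=t$ lies in $[\kappa_0/2,2\kappa_0]$. For large $m$, (11) applies to the enlarged sample and likely gives $\operatorname{tr}(G+tI)^{-1}\le8/\kappa_0$.

Let $\Gamma$ be an independent $h\times(n+h)$ Gaussian matrix. By Lemma 2, it is likely that all unit vectors $z\in\ker\Gamma$ satisfy

$$
z^\top Gz\ge\frac{h\kappa_0}{8\cdot18^2}-t\ge10^{-5}\kappa_0m .
$$

The law of $G$ is invariant under rotations. Its compression to $\ker\Gamma$ therefore has the same spectral law as $XX^\top$, which proves the bound on $t_n$. ∎

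### A.5 Proof of Theorem 2

We begin with the case of few available ranks.

**Lemma 5.** *If $\pi([0,\tau_0])=1$, then $\mathcal E^*(X)\le C(1+m(\tau_0))^2R(\varphi)$ is likely.*

*Proof.* By Lemma 4(a), it is likely that $k(\tau)$ takes at most $K=C(1+m(\tau_0))$ values on $[0,\tau_0]$. Let $k$ be the value of largest $\pi$-mass. On this event, $\bar\rho_i\ge\rho_i(k)/K$ by nonnegativity, and $\varphi(t_j)\ge1/K$ for $j\le k$. Apply Lemma 1. ∎

Now let $\pi(I_s)=1$. Put $\tau_0=\max I_s$ and $A=n/m(\tau_0)=2^s$. By Lemma 5, we may assume that $m$ is large enough on $I_s$ for Lemma 4(b,c).

#### A.5.1 Choice of the rank

Let $\tau_2\le\tau_1$ be the lower and upper quartiles of $\pi$. They lie in $I_s$ and satisfy

$$
\pi([0,\tau_2])\ge\tfrac14,\qquad\pi([\tau_2,\tau_1])\ge\tfrac12,\qquad\pi([\tau_1,\tau_0])\ge\tfrac14. \tag{13}
$$

Put $k_r=k(\tau_r)$, so that $k_0\le k_1\le k_2$. Let $M=k_2-k_1+1$ and $k=k_1+\lfloor MU\rfloor$, with $U$ uniform on $[0,1)$. By (13), $\varphi(t_j)\ge1/4$ for $j\le k$.

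Let $\alpha_j=a_j/t_j$ for $k_1<j\le k_2$, and let $\alpha_j=0$ otherwise. Define $\mathcal G$ by four conditions:

1. $1+v_{k_0}\ge A/C$.
2. $\sum_{|j-k|\le l}\alpha_j\le ClA^2/n$ for all $l\ge1$.
3. $\sum_{i\in I}w_i\ge|I|/(Cn)$ for every integer interval $I\subset[1,n+1]$ that contains $k+1$.
4. $|\rho_{k+1}(k_1)-\rho_{k+1}(k_2)|\le CA$.

This event is determined by $(\mu,w,U)$. We check that it is likely.

Condition 1 is Lemma 4(b). Lemma 4(c) at $\tau_2$ and Markov's inequality given $X$ show that $\sum_j\alpha_j\le CMA^2/n$ is likely. Since $k$ is uniform on $M$ integers, the maximal inequality then gives condition 2.

For condition 3, first fix the value of $k$. Write $w_i=g_i^2/\|g\|^2$ with $g$ standard Gaussian. The bound $\|g\|^2\le Cn$ is likely. For an infinite Gaussian sequence, $\inf_l l^{-1}\sum_{i\le l}g_i^2$ is almost surely positive by the strong law, so it is likely at least $1/C$. Applying this in both directions from $k+1$ gives condition 3 for fixed $k$.

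The actual $k$ depends on $w$. By interlacing, $k(\tau)$ equals $\#\{i:\mu_i>\tau\}$ or is one smaller. So $k$ lies in a set $\mathcal K$ that is determined by $\mu$ and has $|\mathcal K|\le M+2\le3M$. Given $(\mu,w)$, each value has probability at most $3/|\mathcal K|$. Since $w$ is independent of $\mu$, the failure probability grows by at most a factor of three.

Finally, (3) gives $\sum_iw_i(\rho_i(k_1)-\rho_i(k_2))^2=\sum_j\alpha_j$. By Markov's inequality over $k$, the term $i=k+1$ is likely at most $CA^2/n$. Condition 3 gives $w_{k+1}\ge1/(Cn)$, and condition 4 follows.

#### A.5.2 The peak is logarithmic

Put

$$
\rho_i^-=\min\{\rho_i(k_1),\rho_i(k_2)\},\qquad d=|i-k-1|,\qquad\Lambda_i=1+\log_+\frac M{1+d}.
$$

We claim that on $\mathcal G$,

$$
\rho_i(k)\le\rho_i^-+CA\Lambda_i\qquad\text{for all }i. \tag{14}
$$

*Case $i\le k+1$.* Here

$$
\rho_i(k)=\rho_i(k_2)+\sum_{k<j\le k_2}\frac{a_j}{\mu_i-t_j}.
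$$

Split the sum into the nonempty sets $J_r=\{j\le k_2:2^r\le j-k<2^{r+1}\}$. The sum over $J_r$ can only grow if $i$ is replaced by any $i'\in[i,k+2^r]$. This interval contains $k+1$ and has $d+2^r$ elements. By (3) and conditions 2 and 3,

$$
\Big(\sum_{j\in J_r}\frac{a_j}{\mu_i-t_j}\Big)^2\le\frac{\sum_{j\in J_r}\alpha_j}{\sum_{i'=i}^{k+2^r}w_{i'}}\le CA^2\frac{2^r}{d+2^r}.
$$

Summing the square roots over $2^r\le M$ gives $\rho_i(k)\le\rho_i(k_2)+CA\Lambda_i$.

If $i\le k_1+1$, then $\rho_i(k_2)=\rho_i^-$. Otherwise, Proposition 1(b) and condition 4 give

$$
\rho_i(k_2)\le\rho_{k+1}(k_2)\le\rho_{k+1}(k_1)+CA\le\rho_i(k_1)+CA .
$$

In both cases (14) follows.

*Case $i>k+1$.* Here $\rho_i(k)=\rho_i(k_1)+\sum_{k_1<j\le k}a_j/(t_j-\mu_i)$. Use the sets $\{j>k_1:2^r\le k+1-j<2^{r+1}\}$ and the intervals $[k+2-2^r,i]$. The same calculation gives $\rho_i(k)\le\rho_i(k_1)+CA\Lambda_i$.

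If $i>k_2$, then $\rho_i(k_1)=\rho_i^-$. Otherwise,

$$
\rho_i(k_1)\le\rho_{k+1}(k_1)\le\rho_{k+1}(k_2)+CA\le\rho_i(k_2)+CA .
$$

This proves (14).

#### A.5.3 Summary

By Proposition 1(b), the minimum of $\rho_i$ over an interval of ranks is attained at an endpoint. So (13) gives

$$
\bar\rho_i\ge\tfrac12\rho_i^-,\qquad\bar\rho_i\ge\tfrac14\min\{\rho_i(k_0),\rho_i(k_1)\}.
$$

Work on $\mathcal G$. If the last minimum is at least $1+v_{k_0}$, then $A\le C\bar\rho_i$ by condition 1, and (14) gives $\rho_i(k)\le C\Lambda_i\bar\rho_i$.

Otherwise, note from (1) that $\rho_i(k')\ge1+v_{k_0}$ whenever $k_0\le k'<i$. So the minimum is attained at a rank $k'\in\{k_0,k_1\}$ with $i\le k'$. Since $k\ge k'$, we get $\rho_i(k)\le\rho_i(k')\le4\bar\rho_i$.

Thus $\rho_i(k)\le C\Lambda_i\bar\rho_i$ for all $i$ on $\mathcal G$. The average of $\Lambda_i^2$ over $M$ consecutive values of $k$ is bounded by an absolute constant. Lemma 1 completes the proof. ∎

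### A.6 Proof of Theorem 3

Let $C_*\ge1$ be the constant of Lemma 4(b) for $\delta=1/2$, and put

$$
L=\big\lceil\log_2\big(C_*(1+\min\{n,b\})\big)\big\rceil .
$$

Partition $[0,\infty]$ into $I_0,\dots,I_{L-1}$ and the remainder $\{\tau:m(\tau)\le2^{-L}n\}$. Condition $\pi$ on the parts of positive mass. By (5), one of the resulting filters $\psi$ has $R(\psi)\le(L+1)R(\varphi)$. It suffices to show that $\mathcal E^*(X)\le CR(\psi)$ is likely.

If $\psi$ comes from a band, this is Theorem 2. Otherwise its cutoffs lie in $[0,\tau_0]$, where $m(\tau_0)=2^{-L}n$. If $m(\tau_0)\le C_*$, use Lemma 5.

If $m(\tau_0)>C_*$, then $b<n$. Lemma 4(b) gives $v_{k(\tau_0)}\ge2^L/C_*-1\ge b$ with probability at least $1/2$. Since $\psi=1$ above $\tau_0$, equation (4) yields

$$
R(\psi)\ge\tfrac12\sigma^2b=\tfrac12\mathcal E_0(X)\ge\tfrac12\mathcal E^*(X).\qquad∎
$$

### A.7 Proof of Theorem 4

Put $B=\sqrt{\min\{n,b\}}\ge4$. Take independent Gaussian noise and

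$$
\sigma^2=\lceil n/B\rceil,\qquad p=n-1-\sigma^2,\qquad\Sigma=\operatorname{diag}(\varepsilon^2,\varepsilon^4,\dots,\varepsilon^{2p}),\qquad\beta_j=\varepsilon^{-j}.
$$

Then $\sigma^2\ge\sqrt n\ge4$ and $p\ge n/2$. The signal-to-noise ratio is $p/\sigma^2\le b$.

Write $X=Z\Sigma^{1/2}$ and $\theta=\Sigma^{1/2}\beta=(1,\dots,1)$. The pair $(Z,Y)$ does not depend on $\varepsilon$. Let

$$
L=1+\Big\lfloor\log_2\frac{n-1}{\sigma^2}\Big\rfloor\ge\tfrac14\log_2\min\{n,b\},\qquad k_s=n-1-2^s\sigma^2\quad(0\le s<L).
$$

Let $\pi$ be uniform on the $L$ cutoffs $\varepsilon^{2k_s+1}$.

**Reduction to nested least squares.** Let $Z_k$ consist of the first $k$ columns of $Z$. Let $\hat\theta_k$ be the least squares fit of $Y$ on $Z_k$, padded with zeros. Denote by $f$ the wedge product of the first $k$ coordinate vectors.

As $\varepsilon\to0$, the exterior power $\wedge^k\Sigma^{1/2}/\sqrt{\lambda_1\cdots\lambda_k}$ converges to $ff^\top$. Hence

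$$
\frac{\wedge^kS}{\lambda_1\cdots\lambda_k}\to\det(Z_k^\top Z_k)\,ff^\top .
$$

So, almost surely, each $t_j/\lambda_j$ has a positive limit, and the cutoff $\varepsilon^{2k+1}$ eventually selects rank $k$. Also $e_1\wedge\dots\wedge e_k\to\pm f$. Applying the first limit once more shows that $\Sigma^{1/2}\operatorname{span}(e_1,\dots,e_k)$ converges to the span of the first $k$ coordinates.

The vector $\Sigma^{1/2}\hat\beta_k$ is the least squares fit of $Y$ on $Z$ within that subspace. It therefore converges to $\hat\theta_k$. All these fits have norm at most $\|Y\|/\sigma_{\min}(Z)$. This bound is square integrable, because an inverse Wishart matrix has finite second moments when $n-p>3$ [19]. So $R(\varphi)$ converges to the risk of $L^{-1}\sum_s\hat\theta_{k_s}$.

**Risk of the average.** Let $k\le l$. The vector $Y-Z_l\theta_{\le l}$ is independent of $Z_l$ and has law $\mathcal N(0,(n-1-l)I)$. The pseudoinverses satisfy $Z_k^+(Z_l^+)^\top=[(Z_k^\top Z_k)^{-1},\,0]$, and $\mathbb E\operatorname{tr}(Z_k^\top Z_k)^{-1}=k/(n-1-k)$. Hence

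$$
\mathbb E\langle\hat\theta_k-\theta,\hat\theta_l-\theta\rangle=p-l+\frac{(n-1-l)\,k}{n-1-k}\le n\,\frac{n-1-l}{n-1-k}.
$$

For the ranks $k_s$ and $k_{s'}$, the right side is $n2^{-|s-s'|}$. The average therefore has risk at most $3n/L$, and $R(\varphi)\le4n/L$ for small $\varepsilon$. Also $R(\varphi)>0$ by (4), since $\sigma>0$.

**Loss of a single rank.** For a fixed unit vector $z$, the variable $1/\big(z^\top(Z_k^\top Z_k)^{-1}z\big)$ is $\chi^2_{n-k+1}$ [19]. Consequently,

$$
\|\hat\theta_k-\theta\|^2\overset{d}{=}p-k+(n-1-k)\frac{\chi_k^2}{\chi^2_{n-k+1}} .
$$

For $k\le p/2$, this is at least $n/4$. For $k>p/2$, we have $k\ge n/4$ and $n-1-k\ge\sqrt n\ge4$. Chernoff bounds and a union bound show that $\chi_k^2\ge n/8$ and $\chi^2_{n-k+1}\le3(n-1-k)$ for all these $k$, except with probability $Ce^{-c\sqrt n}$. All ranks then have loss at least $n/24$.

For sufficiently small $\varepsilon$, it follows that

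$$
\min_k\|\hat\beta_k-\beta\|_\Sigma^2\ge\frac n{25}\ge\frac L{100}R(\varphi)
$$

except with probability $2Ce^{-c\sqrt n}$. By Markov's inequality, this event has conditional probability at least $1/2$ given $X$, outside a set of designs of probability $4Ce^{-c\sqrt n}$. For all other designs,

$$
\mathcal E^*(X)\ge\mathbb E\Big[\min_k\|\hat\beta_k-\beta\|_\Sigma^2\,\Big|\,X\Big]\ge\frac L{200}R(\varphi).\qquad∎
$$
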